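\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Prop}{\mathcal P}
\newcommand{\ep}{\mathit{eplength}}

\title{A Short Convergence Proof for Joint Inference of\\ Reward Machines and Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent whose rewards come from an unknown \textit{reward machine} can learn the
machine and a policy together. Xu et al.\ proposed the JIRP algorithm for this
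purpose. They proved that it almost surely converges to an optimal policy if its
episodes have length at least $2^{|\M|+1}(|\A|+1)-1$, where $|\M|$ and $|\A|$ count
the states of the environment and of the machine. We give a shorter proof, which
uses no determinization and no theorem from automata theory. Its combinatorial
core is that a graph with as many edges as vertices contains a cycle. The proof
already works for episodes of length $|\M|(2|\A|-1)$, and this bound cannot be
lowered for any learning algorithm.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), the reward for an action often depends on what the
agent did earlier. \textit{Reward machines}~\cite{icarte} record this dependence
in finitely many states. When the machine is known, \textit{q-learning for reward
machines} (QRM)~\cite{icarte} finds an optimal policy. When it is unknown, the
algorithm of Xu et al.~\cite{xu}, called \textit{joint inference of reward
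machines and policies} (JIRP), runs QRM on a hypothesis machine and replaces the
hypothesis whenever an episode refutes it. The main theorem of~\cite{xu} concerns
a Markov decision process (MDP) $\M$ whose rewards are encoded by a machine $\A$.
It states that JIRP almost surely converges to an optimal policy if episodes have
length at least $2^{|\M|+1}(|\A|+1)-1$.

The difficulty is to show that a hypothesis which survives all episodes is also
correct on longer trajectories. The authors in~\cite{xu} translate both machines
into finite automata, determinize the MDP, form two product automata, and invoke
the classical bound on a shortest word distinguishing two automata. To show that
the hypothesis stops changing, they compare successive samples and hypotheses and
count the machines of bounded size. The exponential episode length reappears
in~\cite{afrai}. Other analyses are polynomial in $|\M|$ but quadratic in $|\A|$.
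An advice-guided variant~\cite{alsadat}, which builds on~\cite{neider}, requires
length at least $|\M|(|\A|+1)^2$, and depth $|\M||\A|^2$ suffices to learn a
machine from a policy~\cite{shehab}. Bounds of this order come from counting
triples of states. They do not imply the theorem of~\cite{xu}, whose bound is
linear in $|\A|$.

In this paper, we prove that theorem directly. The hypothesis stops changing
because only finitely many traces fit into an episode, and each is a
counterexample at most once. The automata constructions and the classical bound
are replaced by one argument about a cycle in a graph (Lemma~\ref{lem:short}).
The only results we import are Bellman's optimality criterion and the convergence
of ordinary q-learning, on which the original proof also rests. As a by-product,
the required episode length drops to $|\M|(2|\A|-1)$, which is optimal.

The outline of the proof (exploration, identification of the machine, q-learning)
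is that of~\cite{xu}. Our form of the exploration lemma also appears, for a
related algorithm, in~\cite{corazza}. The closest earlier result to
Lemma~\ref{lem:short} is due to Larrauri and Bloem~\cite[Theorem~1]{larrauri} in
conformance testing. Applied to the disjoint union of two machines, it gives the
bound of Lemma~\ref{lem:short} up to an additive $|\M|$. The case of unrestricted
inputs goes back to Moore~\cite{moore}. We use neither result. Our argument
combines two known ideas: cutting a test between two visits to the same state of
the environment, as in~\cite{larrauri}, and treating pairs of states as edges of
a forest, as in the equivalence test of Hopcroft and Karp~\cite{hk}.

\subsection{Motivating Example}
\label{sec:example}

A vehicle drives around a ring road of $k$ cells. At the end of each lap it meets
an intersection, where it chooses to stop or to go, and it is rewarded for obeying
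an unknown rule. One rule demands a stop exactly on laps $n,2n,3n,\ldots$, and
another exactly on laps $n,2n-1,3n-2,\ldots$, where $n\geq 2$. Each rule can be
tracked with $n$ states. The rules first conflict on lap $2n-1$, so the vehicle
needs episodes of $k(2n-1)$ steps to tell them apart. We will see that no
environment with $k$ states and no machine with $n$ states require more.

\section{Preliminaries}

We adopt the model of~\cite{xu} and state the two standard facts that we use.

\subsection{Markov Decision Processes and Reward Machines}

\begin{definition}
A \emph{labeled MDP} $\M=(S,s_I,A,p,R,\gamma,\Prop,L)$ has finite sets $S$, $A$
and $\Prop$ of states, actions and propositions, and an initial state $s_I$.
Action $a$ in state $s$ leads to $s'$ with probability $p(s,a,s')$, and this
transition carries the \emph{label} $L(s,a,s')\in 2^\Prop$. Rewards are given by
$R\colon (S\times A)^+\times S\to\mathbb R$ and discounted by $\gamma\in[0,1)$.
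We write $|\M|=|S|$.
\end{definition}

A \emph{trajectory} of length $k$ is a sequence $s_0a_0s_1\ldots a_{k-1}s_k$ with
$s_0=s_I$ and $p(s_i,a_i,s_{i+1})>0$ for all $i<k$. (Such sequences are called
\emph{attainable} in~\cite{xu}.) Its \emph{trace} is the pair
$(\lambda,\rho)=(\ell_0\ldots\ell_{k-1},\,r_0\ldots r_{k-1})$, where
$\ell_i=L(s_i,a_i,s_{i+1})$ and $r_i=R(s_0a_0\ldots s_{i+1})$. States that lie on
no trajectory are never visited, and deleting them only lowers $|\M|$, so we assume
that there are none. A \emph{policy} maps each trajectory to a distribution over
actions. It is \emph{optimal} if it maximizes
$\mathbb E[\sum_{i\geq0}\gamma^ir_i]$ among all such policies.

\begin{definition}
A \emph{reward machine} $\A=(V,v_I,2^\Prop,\mathbb R,\delta,\sigma)$ has a finite
set $V$ of states and starts in $v_I$. On reading the label $\ell$ in state $v$, it
outputs $\sigma(v,\ell)\in\mathbb R$ and moves to $\delta(v,\ell)\in V$. We write
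$|\A|=|V|$, and $\A(\lambda)$ for the sequence of outputs on the label sequence
$\lambda$.
\end{definition}

The machine $\A$ \emph{encodes} $R$ if $\A(\lambda)=\rho$ for the trace
$(\lambda,\rho)$ of every trajectory. We do not assume that such a machine is
unique. Two machines \emph{agree} on a trajectory if they output the same sequence
on its labels.

\subsection{Reinforcement Learning With Reward Machines}

A machine $\Hyp=(U,u_I,2^\Prop,\mathbb R,\delta,\sigma)$ defines an MDP $\M_\Hyp$
with Markovian rewards, state set $S\times U$ and initial state $(s_I,u_I)$. In
state $(s,u)$, action $a$ draws $s'$ from $p(s,a,\cdot)$, pays $\sigma(u,\ell)$ and
leads to $(s',\delta(u,\ell))$, where $\ell=L(s,a,s')$. We denote the optimal
q-function of $\M_\Hyp$ by $q^*_\Hyp$.

QRM keeps a family $Q=(q^u)_{u\in U}$ of functions on $S\times A$. A policy is
\emph{greedy} if it runs $\Hyp$ on the labels seen so far and, in state $(s,u)$,
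picks only maximizers of $q^u(s,\cdot)$. An episode of QRM starts in $(s_I,u_I)$
and takes $\ep$ steps, choosing a uniformly random action with probability
$\epsilon>0$ and a greedy action otherwise. After a transition $(s,a,s')$ with
label $\ell$, it sets, for all $u\in U$ in parallel,
\begin{equation}
\label{eq:update}
q^u(s,a)\gets(1-\alpha)\,q^u(s,a)
 +\alpha\Bigl(\sigma(u,\ell)+\gamma\max_{a'}q^{\delta(u,\ell)}(s',a')\Bigr).
\end{equation}
The learning rates obey the usual conditions, which~\cite{xu} inherits
from~\cite{watkins}. Each rate $\alpha\in[0,1]$ is chosen before $s'$ is drawn,
and almost surely the rates used at any pair $(s,a)$ that is executed infinitely
often satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$.

The following facts hold in every finite discounted MDP with Markovian rewards and
optimal q-function $q^*$.

\begin{fact}[{\cite[Chapter~6]{puterman}}]
\label{fact:bellman}
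A policy that picks only maximizers of $q^*(x,\cdot)$ in each state $x$ is optimal
among all history-dependent randomized policies.
\end{fact}

\begin{fact}[{\cite{watkins}; \cite[Proposition~4.4 and Section~5.6]{bt}}]
\label{fact:q}
Start from any $q_0$. At step $t$, choose rates $\alpha_t(x,a)\in[0,1]$ on the
basis of the past, and set
\[
q_{t+1}(x,a)=(1-\alpha_t(x,a))\,q_t(x,a)
 +\alpha_t(x,a)\bigl(r+\gamma\max_{a'}q_t(x',a')\bigr).
\]
Suppose that, whenever $\alpha_t(x,a)>0$, the sample $(r,x')$ used for $(x,a)$ has,
given the past, the law that the MDP prescribes for $(x,a)$. If almost surely
$\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t(x,a)^2<\infty$ for all $(x,a)$,
then $q_t\to q^*$ almost surely.
\end{fact}

The noise conditions in~\cite[Proposition~4.4]{bt} concern one coordinate at a
time, so the samples used for different pairs in the same step may be dependent.

\section{Joint Inference of Reward Machines and Policies (JIRP)}

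From now on, $\A$ is a machine that encodes the rewards of $\M$. The agent observes
states, labels and rewards, but does not know $\A$.

\subsection{JIRP Algorithm}

Algorithm~\ref{alg:jirp} restates JIRP. A trace $(\lambda,\rho)$ is a
\emph{counterexample} to $\Hyp$ if $\Hyp(\lambda)\neq\rho$, and $\Hyp$ is
\emph{consistent} with a set of traces if none of them is a counterexample. When
JIRP updates the q-function of the current machine state $u$, it uses the observed
reward in place of $\sigma(u,\ell)$. In an episode that yields no counterexample the
two are equal, so all updates are exactly~\eqref{eq:update}.

\begin{algorithm}[h]
\DontPrintSemicolon
choose an initial hypothesis $\Hyp$ and initial values $Q$; set $X\gets\emptyset$\;
\For{$n=1,2,\ldots$}{
  run one episode of QRM with $\Hyp$ and $Q$, and record its trace $(\lambda,\rho)$\;
  \If{$\Hyp(\lambda)\neq\rho$}{
    $X\gets X\cup\{(\lambda,\rho)\}$\;
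    $\Hyp\gets$ a machine with the fewest states among those consistent with $X$\;
    reset $Q$ to arbitrary values\;
  }
}
\caption{JIRP~\cite{xu}}
\label{alg:jirp}
\end{algorithm}

The initial hypothesis is taken to have at most $|\A|$ states; a one-state machine
will do. The proof in~\cite{xu} uses this tacitly when it bounds the size of every
hypothesis by $|\A|$. Some such convention is unavoidable, since a large initial
machine could imitate $\A$ for $\ep$ steps, reward the wrong actions afterwards, and
never be refuted.

\subsection{Convergence in the Limit}

The theorem rests on two lemmas. All proofs are in the appendices. The first lemma
says that exploration never ends.

\begin{lemma}
\label{lem:explore}
Almost surely, every trajectory of length at most $\ep$ is a prefix of infinitely
many episodes of JIRP.
\end{lemma}

The second says that short trajectories suffice to compare two machines.

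\begin{lemma}
\label{lem:short}
If two reward machines $\A$ and $\Hyp$ agree on all trajectories of $\M$ of length
at most $|\M|(|\A|+|\Hyp|-1)$, then they agree on all trajectories of $\M$.
\end{lemma}

Together, the lemmas force the last hypothesis to be correct. From then on, JIRP is
ordinary q-learning.

\begin{theorem}
\label{thm:main}
Let $\A$ encode the rewards of a labeled MDP $\M$, and let
$\ep\geq|\M|(2|\A|-1)$. Then JIRP almost surely converges to an optimal policy.
More precisely, with probability one the hypothesis is eventually a fixed machine
$\Hyp$ that encodes $R$, the family $Q$ converges to $q^*_\Hyp$, and from some step
on every greedy policy is optimal for $\M$.
\end{theorem}

Since $|\M|(2|\A|-1)\leq 2^{|\M|+1}(|\A|+1)-1$, this contains Theorem~1
of~\cite{xu}.

\section{Algorithmic Optimizations and Episode Length}

Theorem~2 of~\cite{xu} extends the guarantee to two optimizations. The first
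collects counterexamples for $N$ episodes and infers a new hypothesis only if this
batch is nonempty. The second initializes the new q-functions from the old ones.
The proof of Theorem~\ref{thm:main} covers both, with the same episode length. A
trace can now be a counterexample at most $N$ times rather than once, which still
leaves finitely many inferences, and the proof allows any values of $Q$ after an
inference.

No modification of the algorithm can shorten the episodes further, as the example
of Section~\ref{sec:example} shows.

\begin{proposition}
\label{prop:lower}
Let $k\geq1$, $n\geq2$ and $0<\gamma<1$. There are two labeled MDPs with $k$ states,
each with rewards encoded by a machine with $n$ states, such that no algorithm that
learns from episodes shorter than $k(2n-1)$ is almost surely eventually optimal in
both.
\end{proposition}

\section{Conclusion}

The convergence of JIRP follows from a count of traces, a cycle in a graph, and the
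convergence of q-learning. This argument also determines the episode length needed
in the worst case. It gives no useful bound on the number of episodes, because the
probability of exploring a given trajectory can be exponentially small in its
length.

\appendix

\section{Proof of Lemma~\ref{lem:explore}}

Fix a trajectory $\zeta=s_0a_0\ldots s_k$ with $k\leq\ep$. Whatever happened before,
an episode begins with $\zeta$ with probability at least
$c=\prod_{i<k}\frac{\epsilon}{|A|}\,p(s_i,a_i,s_{i+1})>0$. Hence the probability
that no episode after the $n$th begins with $\zeta$ is at most
$\lim_{j\to\infty}(1-c)^j=0$. Take the union over all $n$ and $\zeta$. \qed

\section{Proof of Lemma~\ref{lem:short}}

Suppose not, and let $\zeta=s_0a_0\ldots s_k$, with labels
$\ell_0\ldots\ell_{k-1}$, be a shortest trajectory on which the machines disagree.
Then their last outputs on $\zeta$ differ, and $k>|\M|(|\A|+|\Hyp|-1)$. Let $v_i$ and
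$u_i$ be the states of $\A$ and $\Hyp$ after $i$ steps of $\zeta$.

By the pigeonhole principle, some state $s$ equals $s_i$ for at least $|\A|+|\Hyp|$
of the times $i\in\{0,\ldots,k-1\}$. Take the states of the two machines as
vertices, and draw an edge between $v_i$ and $u_i$ for each of these times. This
graph has at least as many edges as vertices, so it contains a cycle (possibly two
parallel edges). Let $j$ be the latest time whose edge lies on the cycle.
\emph{Color} each vertex with the last reward that its machine outputs when it
starts there and reads $\ell_j\ldots\ell_{k-1}$.

Any other edge of the cycle belongs to a time $i<j$ with $s_i=s_j$. Thus
\[
s_0a_0\ldots s_i\;a_js_{j+1}\ldots s_k
\]
is a trajectory shorter than $\zeta$. The machines agree on it, so $v_i$ and $u_i$
have the same color. These edges form a path from $v_j$ to $u_j$, so $v_j$ and $u_j$
have the same color too. But their colors are the last outputs on $\zeta$, which
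differ. \qed

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{The hypothesis stops changing.}
There are finitely many trajectories of length $\ep$, and hence finitely many
possible traces. Each is a counterexample at most once, because all later hypotheses
are consistent with it. So from some episode $n_0$ on, no counterexample or reset
occurs and the hypothesis is a fixed machine $\Hyp$. Since $\A$ is always consistent
with $X$, every inferred hypothesis has at most $|\A|$ states, as does the initial
one. Thus $|\Hyp|\leq|\A|$.

\paragraph{The last hypothesis is correct.}
By Lemma~\ref{lem:explore}, almost surely every trajectory of length at most $\ep$
begins some episode after $n_0$, so $\Hyp$ and $\A$ agree on it. Since
$\ep\geq|\M|(|\A|+|\Hyp|-1)$, Lemma~\ref{lem:short} shows that $\Hyp$ encodes $R$.

\paragraph{The q-functions converge.}
Every state can be reached in fewer than $|\M|\leq\ep$ steps. By
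Lemma~\ref{lem:explore}, every pair $(s,a)$ is therefore almost surely executed
infinitely often. As $n_0$ depends on the future, we first consider a fixed $n$. Let
$\Hyp_n$ be the hypothesis at the start of episode $n$. Make a copy $Q_n$ of $Q$ at
that moment, and update it forever by~\eqref{eq:update}, using $\Hyp_n$ and the
transitions and rates of the actual run. Given the history up to that moment, this is
q-learning on $\M_{\Hyp_n}$, in which each execution of $(s,a)$ updates $((s,u),a)$
for every $u$. By Fact~\ref{fact:q}, the copy $Q_n$ converges to $q^*_{\Hyp_n}$
almost surely. Hence, almost surely, this holds for all $n$ at once. The copy
$Q_{n_0}$ coincides with $Q$ from episode $n_0$ on, so $Q\to q^*_\Hyp$.

\paragraph{The greedy policies become optimal.}
There are finitely many states and actions, so from some step on, every maximizer of
$q^u(s,\cdot)$ maximizes $q^*_\Hyp((s,u),\cdot)$, for all $s$ and $u$. By
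Fact~\ref{fact:bellman}, every greedy policy is then optimal for $\M_\Hyp$. It is
also optimal for $\M$, because $\Hyp$ and $R$ give the same rewards along every
trajectory. \qed

\begin{remark}
Like the proof in~\cite{xu}, we treat the updates~\eqref{eq:update} as parallel. The
theorem also holds if they are made in place, one $u$ after another. From episode
$n_0$ on, all values stay within $[-B,B]$, where $B$ is at least
$\max|\sigma|/(1-\gamma)$ and bounds the values at the start of that episode. An
entry then moves by at most $2B\alpha$ in a step, so a step made in place differs
from a parallel step by at most $2B\alpha^2$. A parallel step does not increase
distances in the maximum norm. Hence, for $n\geq n_0$, the family $Q$ stays within
$2B\sum\alpha^2$ of the parallel copy $Q_n$, where the sum runs over the steps from
episode $n$ on. Each such copy converges to $q^*_\Hyp$, and the sum tends to $0$ as
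$n\to\infty$. So again $Q\to q^*_\Hyp$.
\end{remark}

\section{Proof of Proposition~\ref{prop:lower}}

Let $S=\{0,\ldots,k-1\}$, $s_I=0$ and $A=\Prop=\{\mathit{stop},\mathit{go}\}$. Both
actions lead from $s$ to $s+1\bmod k$. Taking action $a$ gives the label $\{a\}$ in
state $k-1$ and the label $\emptyset$ elsewhere. For $c\in\{1,2\}$, let $\A_c$ have
states $1,\ldots,n$ and start in $1$. On reading $\{a\}$ in a state $i<n$, it moves
to $i+1$ and pays $1$ if $a=\mathit{go}$. On reading $\{a\}$ in state $n$, it moves
to $c$ and pays $1$ if $a=\mathit{stop}$. All other outputs are $0$, and all other
labels leave the state unchanged.

The machine $\A_1$ rewards stopping on laps $n,2n,\ldots$, and $\A_2$ on laps
$n,2n-1,\ldots$. They agree on all trajectories shorter than $k(2n-1)$, so the
sequence of policies produced by the algorithm has the same law in both MDPs. Since
$\gamma>0$ and the machine states do not depend on the actions, an optimal policy
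almost surely collects the reward on every lap. On lap $2n-1$ it must therefore go
under $\A_1$ and stop under $\A_2$. No policy is optimal for both, so the two
probabilities of being eventually optimal sum to at most $1$. \qed

\end{document}
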